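# Finite Hidden Markov Chains vs. Linear Recurrent Networks: a Group Delay Law for Spectral Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desbouvries, Petetin and Salaün compared hidden Markov chains (HMC) and recurrent neural networks (RNN) through their covariance series, assuming both models linear and Gaussian. We keep their criterion, give the HMC finitely many states and arbitrary finite-variance emissions, and ask how many states it needs. We first show that the spectral density of any ergodic $d$-state HMC agrees with that of a moving average of order $d$, up to a factor polynomial in $d$ and in the inverse distance to the roots of unity of order at most $d$. We next consider a stationary linear RNN with $n$ units and scalar output, whose poles and zeros lie in a fixed disc of radius $\rho<1$. The least number of states that matches its spectral density within a fixed factor $K>1$ is twice its peak group delay, up to $O(\sqrt{n\log n})$. If only the poles are confined to that disc, the worst case is asymptotic to $n(1+\rho)/(1-\rho)$. For exact matching, the worst case is asymptotically between one and ten times this number.

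## I. Introduction

Let $(x_t)$ be a real stationary time series with covariance series $r_k=\mathrm{Cov}(x_t,x_{t+k})$. Two families of generative models can be compared by asking which covariance series each one produces, and at what size. Desbouvries, Petetin and Salaün [1] did this for linear Gaussian HMC and RNN. Both produce factorizable series $r_k=HF^{k-1}N$, but an HMC of minimal dimension must satisfy an additional matrix constraint. Already in dimension one, it reaches only part of the series that a stationary recurrent model reaches.

Many HMC used in practice have finitely many states, and these lie outside the expressivity results of [1]. We study how far the HMC side of the comparison improves with such chains, and how many states the improvement costs.

### A. Covariance realization by finite chains

*1) Constructions.* The design of finite-state sources with prescribed second-order statistics goes back to Mullis and Steiglitz [2], Brockett [3], and Mullis and Roberts [4]. More recently, Brown, Rosenthal and Zhou [5] prescribed covariances of countable chains by means of excursions with random signs, a device that we also use. Aznagulov [6] counted the states of reversible chains that reproduce two given modes under geometric constraints.

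*2) Obstructions.* A $d$-state HMC has a rational spectrum of order at most $d-1$, whose poles are eigenvalues of the transition matrix [7], [8]. Exact realization of a series of Hankel rank $n$ therefore requires $d\ge n+1$. The poles must also lie in Karpelevich's region [9], which restricts only nonreal poles. Neither obstruction directly applies once an error is allowed. We know of no earlier result that gives the leading term of the number of states needed for a given spectrum.

### B. Goal of this paper

Our main tool is a structure theorem (Theorem 1). Up to polynomial factors, and away from roots of unity of order at most $d$, the spectrum of a $d$-state HMC is a *polynomial* of degree $d$. On a logarithmic scale, a finite HMC thus behaves like a finite impulse response filter, whereas an RNN is a recursive filter.

From this we derive a lower bound on the number of states, and we match it by a construction (Theorem 2). When the poles and zeros stay in a fixed disc inside the unit circle, the answer is twice the peak group delay, up to $o(n)$. This holds for every tolerance factor between $1+e^{-o(n)}$ and $e^{o(n)}$. We then treat arbitrary zeros and exact realization (Theorem 3 and Corollary 1). All results concern covariances, not the full law of the process.

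Several ingredients are classical. Identity (6) is a frequency version of the Gordin–Lifšic variance formula [10], and its vanishing is the coboundary condition for spectral nulls of Marcus and Siegel [11]. For cycle decompositions, see [12]. Lemma 3 is akin to weighted polynomial approximation [13]. Its proof combines a Wiener–Hopf argument in the manner of Baxter [14] with a Hankel bound of Boyd and Doyle [15].

Section II defines the models. Section III proves the structure theorem, and Section IV counts states. Two constructions are deferred to the Appendix.

## II. The models and their spectra

The spectrum of a summable covariance series is $f(z)=\sum_{k\in\mathbb Z}r_{|k|}z^k$, for $|z|=1$. An *MA($\ell$) spectrum* is a nonnegative even trigonometric polynomial of degree at most $\ell$. By the Fejér–Riesz theorem, a nonzero MA($\ell$) spectrum equals $|g|^2$, where $g$ is a real polynomial of degree at most $\ell$ with no zero in the open unit disc.

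### A. Linear RNN

By a linear RNN we mean the stationary model called D-GUM in [1]:
$$h_{t+1}=ah_t+cx_t,\qquad x_t=bh_t+v_t .$$
Here $h_t\in\mathbb R^n$, the noise $v$ is white with variance $\beta>0$, and $F=a+cb$ is stable. Its spectrum is $\beta\,|\det(I-za)/\det(I-zF)|^2$, so that
$$f=|W|^2,\qquad W(z)=W(0)\prod_{i=1}^n\frac{1-\mu_iz}{1-\lambda_iz},\qquad |\lambda_i|<1,\quad |\mu_i|\le1, \tag{1}$$
where $W$ has real coefficients and $W(0)>0$. We call (1) a *spectrum of order $n$*, with poles $\lambda_i$ and zeros $\mu_i$. Cancellations are allowed. By the Fejér–Riesz theorem, every nonzero factorizable covariance series with a stable $n\times n$ matrix $F$ has such a spectrum.

### B. Finite HMC

A *$d$-state HMC* has a stationary, irreducible, aperiodic latent chain $(h_t)$ on $d$ states, with transition matrix $\Pi$ and invariant law $\pi$. Given the chain, the $x_t$ are independent. The law of $x_t$ depends only on $h_t$ and has finite variance, possibly zero. We write $\tilde f$ for the spectrum of $(x_t)$.

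For $K\ge1$, let $d_K(f)$ be the least $d$ for which some $d$-state HMC satisfies
$$f/K\le\tilde f\le Kf\quad\text{on the unit circle.} \tag{2}$$
Thus $d_1(f)$ is the cost of realizing the covariance series exactly, and $d_1(f)\ge d_K(f)$.

### C. Group delay

Let $P(w)=(1-|w|^2)/|1-w|^2$. When all $|\mu_i|<1$, set
$$\tau(\theta)=\sum_{i=1}^n\big[P(\lambda_ie^{\mathrm i\theta})-P(\mu_ie^{\mathrm i\theta})\big],\qquad T(f)=\max_\theta\tau(\theta). \tag{3}$$
Since $P(w)=1+2\,\mathrm{Re}\,\frac{w}{1-w}$, we have $\tau(\theta)=2\frac{\mathrm d}{\mathrm d\theta}\arg W(e^{\mathrm i\theta})$. Hence $T(f)$ is twice the peak group delay of the minimum phase filter $W$. It is nonnegative because $\tau$ has mean zero. We also use the corresponding quantity for the poles alone,
$$T_F=\max_\theta\sum_{i=1}^nP(\lambda_ie^{\mathrm i\theta}).$$

Suppose that all poles and zeros have modulus at most $\rho=1-\varepsilon<1$. Then $T(f)\le 2n/\varepsilon$. Put $\Omega(\zeta)=\log W(e^\zeta)$, so that $\tau(\theta)=2\,\mathrm{Re}\,\Omega'(\mathrm i\theta)$.

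The function $\Omega''$ is a sum of $2n$ terms $\pm w/(1-w)^2$. For $\mathrm{Re}\,\zeta\le\varepsilon/2$, each has $|w|\le\rho e^{\varepsilon/2}\le1-\varepsilon/3$. Thus $|\Omega''|\le A:=18n/\varepsilon^2$ there, and Taylor's formula gives
$$\Big|\log|W(e^{s+\mathrm i\theta})|^2-\log f(e^{\mathrm i\theta})-s\tau(\theta)\Big|\le As^2\quad(|s|\le\varepsilon/2),\qquad|\tau'|\le2A. \tag{4}$$

## III. Structure of the spectrum of a finite HMC

Let $\delta_d(z)$ be the distance from $z$ to the set of roots of unity of order at most $d$.

**Theorem 1.** *For every $d$-state HMC there is an MA($d$) spectrum $p$ such that, whenever $|z|=1$ and $\delta_d(z)>0$,*
$$p(z)\le\tilde f(z)\le\Big(\frac{4d}{\delta_d(z)}\Big)^6p(z).$$

The factor does not depend on the transition probabilities, however small they are, nor on the emission laws.

### A. A variational formula

Subtracting a constant, assume $\mathbb E x_0=0$. Put
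$$m_i=\mathbb E[x_0\mid h_0=i],\qquad\sigma^2=\mathbb E\,\mathrm{Var}(x_0\mid h_0),\qquad q_{ij}=\pi_i\Pi_{ij}.$$
At each state, the flow $q$ has equal inflow and outflow. We may therefore repeatedly subtract a simple directed cycle, with the largest possible weight. Each subtraction removes an edge, so
$$q_{ij}=\sum_{C\in\mathcal C:\ (i,j)\in C}w_C,\qquad w_C>0,\qquad|\mathcal C|\le d^2. \tag{5}$$
Loops count as cycles, and $|C|\le d$ denotes the length of $C$.

Fix $z$ on the unit circle with $\delta=\delta_d(z)>0$. For $\varphi\in\mathbb C^d$, define the edge defects and their energy by
$$\xi^\varphi_{ij}=m_i+z\varphi_j-\varphi_i,\qquad\mathcal E(\varphi)=\sum_{i,j}q_{ij}|\xi^\varphi_{ij}|^2.$$
Let $u=\sum_{k\ge0}z^k\Pi^km$, which solves $u-z\Pi u=m$.

**Lemma 1.** *For every $\varphi\in\mathbb C^d$,*
$$\tilde f(z)-\sigma^2=\mathcal E(u)\le16\,\delta^{-2}\mathcal E(\varphi). \tag{6}$$

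*Proof.* We work in $L^2(\pi)$. Since $r_0=\sigma^2+\|m\|^2$ and $r_k=\langle\Pi^km,m\rangle$ for $k\ge1$,
$$\tilde f(z)-\sigma^2=2\,\mathrm{Re}\langle u,m\rangle-\|m\|^2=\|u\|^2-\|\Pi u\|^2=\mathbb E\,|u(h_1)-\Pi u(h_0)|^2.$$
This equals $\mathcal E(u)$, because $\xi^u_{ij}=z\,(u_j-(\Pi u)_i)$.

Now let $y=u-\varphi$ and $Q=\sum_{i,j}q_{ij}|y_i-zy_j|^2$. The $i$-th entry of $(I-z\Pi)y$ is $\sum_j\Pi_{ij}\xi^\varphi_{ij}$. Hence
$$Q=2\,\mathrm{Re}\langle(I-z\Pi)y,y\rangle\le2\,\mathcal E(\varphi)^{1/2}\|y\|.$$
The shift along a cycle $C$ is unitary, and its eigenvalues are the $|C|$-th roots of unity. Therefore
$$\sum_{(i,j)\in C}|y_i-zy_j|^2\ge\delta^2\sum_{i\in C}|y_i|^2 .$$
Summing with the weights (5) gives $Q\ge\delta^2\|y\|^2$, and so $Q^{1/2}\le2\,\mathcal E(\varphi)^{1/2}/\delta$. Finally $\mathcal E(u)^{1/2}\le\mathcal E(\varphi)^{1/2}+Q^{1/2}$ and $\delta\le2$. ∎

### B. Proof of Theorem 1

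On a single cycle, all defects can be made to vanish. We show that the disagreement between different cycles is measured by polynomials of degree at most $d$.

*Step 1: the polynomial.* For a path $\Gamma=(i_0,\dots,i_k)$, let $X_\Gamma=\sum_{t<k}m_{i_t}z^t$. For a state $i$ of a cycle $C$, let $C_i$ be the path that goes once around $C$ from $i$.

Suppose that $C,C'\in\mathcal C$ share a state. Cut $C'$ at every state that it shares with $C$. This gives a set $\mathrm{Ears}(C,C')$ of at most $d$ paths. For disjoint cycles we take this set to be empty. To an ear $E$ with $k$ edges, from $j$ to $j'$, attach the real polynomial
$$D_{C,E}=(1-z^{|C|})X_E+z^kX_{C_{j'}}-X_{C_j}. \tag{7}$$
The $k-1$ inner states of $E$ are distinct and lie outside $C$. Thus
$$\deg D_{C,E}\le|C|+k-1\le d .$$
It follows that
$$p_0=\sum_{(C,C')\in\mathcal C^2}\min(w_C,w_{C'})\sum_{E\in\mathrm{Ears}(C,C')}|D_{C,E}|^2$$
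is an MA($d$) spectrum.

*Step 2: the energy dominates $p_0$.* Along any path $\Gamma$,
$$\sum_{t<k}z^t\xi^u_{i_ti_{t+1}}=X_\Gamma+z^ku_{i_k}-u_{i_0}.$$
Replace each $X_\Gamma$ in (7) by the left-hand side. The boundary terms cancel, so $D_{C,E}$ is unchanged. Hence $|D_{C,E}|$ is at most twice the sum of $|\xi^u|$ over the edges of $E$ and of $C$, a sum with at most $d+1\le2d$ terms.

Write $e_\Gamma$ for the sum of $|\xi^u|^2$ over the edges of $\Gamma$. By the Cauchy–Schwarz inequality, $|D_{C,E}|^2\le8d\,(e_E+e_C)$. The ears partition the edges of $C'$, and $\sum_Cw_Ce_C=\mathcal E(u)$. Therefore
$$p_0(z)\le8d\sum_{C,C'}\big(w_{C'}e_{C'}+d\,w_Ce_C\big)\le16d^4\,\mathcal E(u). \tag{8}$$

*Step 3: $p_0$ dominates the energy.* First, $|1-z^L|\ge\delta$ for $1\le L\le d$. Indeed, write $z=\omega e^{\mathrm i\alpha}$ with $\omega^L=1$ and $|\alpha|\le\pi/L$. Then $|1-z^L|=2\sin(L|\alpha|/2)\ge|z-\omega|$.

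For $i\in C$, set $\varphi^C_i=X_{C_i}/(1-z^{|C|})$. The defects of $\varphi^C$ vanish on the edges of $C$, and (7) becomes
$$\frac{D_{C,E}}{1-z^{|C|}}=X_E+z^k\varphi^C_{j'}-\varphi^C_j .$$
Let $i$ belong to both $C$ and $C'$, and let $t_E$ be the time at which $C'_i$ starts the ear $E$. Multiplying by $z^{t_E}$ and summing over the ears gives, by telescoping,
$$\frac{\sum_Ez^{t_E}D_{C,E}}{1-z^{|C|}}=(1-z^{|C'|})\,(\varphi^{C'}_i-\varphi^C_i).$$
Consequently
$$|\varphi^{C'}_i-\varphi^C_i|^2\le d\,\delta^{-4}\sum_{E\in\mathrm{Ears}(C,C')}|D_{C,E}|^2. \tag{9}$$

For each state $i$, choose a cycle $C(i)$ of *largest weight* through $i$, and put $\varphi_i=\varphi_i^{C(i)}$. On an edge $(i,j)$ of any $C'\in\mathcal C$,
$$\xi^\varphi_{ij}=z(\varphi_j-\varphi_j^{C'})-(\varphi_i-\varphi_i^{C'}).$$
Moreover $w_{C'}=\min(w_{C(i)},w_{C'})$ whenever $i\in C'$. So (5) and (9) give
$$\mathcal E(\varphi)\le4\sum_i\sum_{C'\ni i}w_{C'}|\varphi_i^{C(i)}-\varphi_i^{C'}|^2\le4d^2\delta^{-4}p_0(z).$$
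By Lemma 1, $\mathcal E(u)\le64d^2\delta^{-6}p_0(z)$. Together with (6) and (8), this proves the theorem for $p=\sigma^2+p_0/(16d^4)$. ∎

**Remark 1.** Some loss near roots of unity is unavoidable. A symmetric two-state chain produces $\tilde f(z)=P(\lambda z)$. As $\lambda\to1$, any MA(2) spectrum below $\tilde f$ is $O(1-\lambda)$ on the left half of the circle, hence on the whole circle. Yet $\tilde f(1)\to\infty$.

### C. A converse

**Lemma 2.** *If $p$ is an MA($\ell$) spectrum, then $d_K(p)\le\ell+2$ for every $K>1$.*

*Proof.* Write $p=|g|^2$ with $g=\sum_{j\le\ell}g_jz^j$. Take states $0,\dots,\ell$ and a resting state. From $j<\ell$ the chain moves to $j+1$. From $\ell$ or from rest, it moves to $0$ with probability $\vartheta\in(0,1)$, and to rest otherwise. It emits $\alpha g_j$ in state $j$ and $0$ at rest.

Then $x_t=\alpha\sum_jg_jy_{t-j}$, where $y_t=\mathbf 1\{h_t=0\}$ is a renewal process. The gaps of $y$ have generating function $G(z)=\vartheta z^{\ell+1}/(1-(1-\vartheta)z)$. Its spectrum is thus
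$$\pi_0\,\mathrm{Re}\,\frac{1+G}{1-G}=\frac{\pi_0(1-\vartheta)}{|1+\vartheta(z+\dots+z^\ell)|^2}.$$
With $\alpha^2=1/\pi_0$, the spectrum $\tilde f$ is $p$ times a function that tends uniformly to $1$ as $\vartheta\to0$. ∎

## IV. Expressivity of finite HMC and RNN

### A. Matching within a factor

**Theorem 2.** *Let $f$ be a spectrum of order $n\ge1$ whose poles and zeros have modulus at most $1-\varepsilon<1$. Let $K>1$ and $\Lambda=\log\dfrac{4nK^2}{\varepsilon(K-1)}$. Then*
$$\big|\,d_K(f)-T(f)\,\big|\le\frac{90\,(\sqrt{n\Lambda}+\Lambda)}{\varepsilon}.$$

*1) Proof of the lower bound.* Let a $d$-state HMC satisfy (2), and write $T=T(f)$. Since $T\le2n/\varepsilon$, there is nothing to prove unless $\Lambda\le n$ and $d\le 2n/\varepsilon$. Set
$$s=\frac\varepsilon2\sqrt{\Lambda/n}\in\Big[\frac{\varepsilon}{2n},\frac\varepsilon2\Big].$$

Let $p=|g|^2$ be given by Theorem 1, with $g(z)=g(0)\prod_{j=1}^d(1-\nu_jz)$ and $|\nu_j|\le1$. For $|w|\le1$ and $0<r<1$,
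$$|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0.$$
Hence $|g(e^{-s}z)|^2\ge e^{-ds}p(z)$ on the unit circle.

Also $|g/W|^2\le K$ on the circle, and so throughout the disc by the maximum principle. For $z=e^{\mathrm i\theta}$ with $\delta_d(z)>0$, we now apply (4), (2) and Theorem 1:
$$e^{-ds}p(z)\le K|W(e^{-s}z)|^2\le Kf(z)\,e^{-s\tau(\theta)+As^2}\le K^2\Big(\frac{4d}{\delta_d(z)}\Big)^6p(z)\,e^{-s\tau(\theta)+As^2}. \tag{10}$$
Here $p(z)>0$, since $\tilde f(z)>0$.

Let $\tau(\theta_0)=T$. There are at most $d^2$ roots of unity of order at most $d$. The arcs of half-width $s/(4d^2)$ around them cannot cover $[\theta_0,\theta_0+s]$. So some $\theta$ in this interval has $\delta_d(e^{\mathrm i\theta})\ge s/(7d^2)$, and $\tau(\theta)\ge T-2As$ by (4). Taking logarithms in (10),
$$d\ge T-3As-\frac{2\log K+6\log(28d^3/s)}{s}.$$
Since $28d^3/s\le(4n/\varepsilon)^5$, the last numerator is at most $30\Lambda$. Substituting $A$ and $s$ gives $d\ge T-87\sqrt{n\Lambda}/\varepsilon$. ∎

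*2) Proof of the upper bound.* Write $\|\cdot\|_1$ for the sum of the moduli of the Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $f=|W|^2$ be as in Theorem 2. Let $0<\eta<1$ and $\Lambda'=\log(10n^2/\eta)$. For every integer*
$$\ell\ge T(f)+\big(11\sqrt{n\Lambda'}+2\Lambda'\big)/\varepsilon,$$
*there is a real power series $\psi$, with $\psi(0)=0$ and $\|\psi\|_1\le\eta/(1-\eta)$, such that $g=W(1-\psi)$ is a polynomial of degree at most $\ell$.*

Take $\eta=(K-1)/(4K)$ and the least admissible $\ell$. Then $\Lambda'\le2\Lambda$ and $\|\psi\|_1\le(K-1)/(3K)$. So $|g|^2/f=|1-\psi|^2$ takes its values in a compact subset of $(1/K,K)$. Lemma 2, applied to $|g|^2$ with a factor close enough to $1$, gives
$$d_K(f)\le\ell+2\le T(f)+\big(16\sqrt{n\Lambda}+4\Lambda\big)/\varepsilon+3.\qquad∎$$

**Remark 2.** Theorem 2 describes a sharp threshold. Fix $\varepsilon$ and $\gamma>0$. There is $\kappa>0$ such that, for large $n$ and every $f$ as in the theorem:

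- no HMC with at most $T(f)-\gamma n$ states matches $f$ within a factor $e^{\kappa n}$;
- some HMC with at most $T(f)+\gamma n$ states matches $f$ within a factor $1+e^{-\kappa n}$.

### B. Arbitrary zeros and exact realization

We now assume only that the poles have modulus at most $\rho=1-\varepsilon<1$. The zeros may lie on the unit circle.

Apply Lemma 3 to $W_0=1/\prod_i(1-\lambda_iz)$, whose zeros are all $0$ and for which $T=T_F-n$. Then multiply the resulting polynomial $W_0(1-\psi)$ by the numerator of $W$. With
$$\ell=\Big\lceil T_F+\big(11\sqrt{n\Lambda'}+2\Lambda'\big)/\varepsilon\Big\rceil,$$
the polynomial $W_0(1-\psi)$ has degree at most $\ell-n$. We thus obtain real *polynomials* $g$ and $\psi$ such that
$$f=\frac{|g|^2}{|1-\psi|^2},\qquad\deg g,\ \deg\psi\le\ell,\qquad\psi(0)=0,\qquad\|\psi\|_1\le\frac{\eta}{1-\eta}. \tag{11}$$
Appendix B turns (11), with $\eta=1/20$, into an exact realization on at most $10\ell+4$ states. This proves the following.

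**Theorem 3.** *Every spectrum of order $n\ge1$ with poles of modulus at most $1-\varepsilon<1$ satisfies*
$$d_1(f)\le10\,T_F+O\big(\sqrt{n\log(2n)}/\varepsilon\big),$$
*where the implied constant is absolute.*

**Corollary 1.** *Fix $\rho<1$ and $K>1$. Consider $n$ poles of modulus at most $\rho$, closed under conjugation, and let $f$ range over the spectra (1) with these poles. As $n\to\infty$, uniformly in the poles,*
$$\sup_fd_K(f)=T_F+o(n),\qquad T_F-o(n)\le\sup_fd_1(f)\le10\,T_F+o(n).$$
*The largest possible value of $T_F$ is $n(1+\rho)/(1-\rho)$.*

*Proof.* The upper bounds follow from Theorem 3, and from Lemma 2 and (11) with $\eta=(K-1)/(4K)$.

For the lower bounds, let $\theta_0$ attain $T_F$. Put all zeros at $\mu=\pm(1-n^{-1/4})$, with the sign chosen so that $\mathrm{Re}(\mu e^{\mathrm i\theta_0})\le0$. Then $P(\mu e^{\mathrm i\theta_0})\le2n^{-1/4}$, so $T(f)\ge T_F-2n^{3/4}$. For large $n$, Theorem 2 applies with $\varepsilon=n^{-1/4}$ and gives
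$$d_1(f)\ge d_K(f)\ge T_F-O(n^{3/4}\sqrt{\log n}).$$
Finally, $P(w)\le(1+\rho)/(1-\rho)$ for $|w|\le\rho$, with equality at $w=\rho$. ∎

### C. A worked example (one repeated pole)

Fix $0<\rho<1$ and $K>1$, and let $f=|1-\rho z|^{-2n}$. This is the spectrum of a cascade of $n$ leaky integrators. Its poles are real, so the obstructions of Section I-A give only $d_1(f)\ge n+1$.

The reciprocal $1/f$ is also the spectrum of an RNN with $n$ units. Formula (3) and Theorem 2 yield
$$d_K(f)=\frac{2\rho}{1-\rho}\,n+O(\sqrt{n\log n}),\qquad d_K(1/f)=\frac{2\rho}{1+\rho}\,n+O(\sqrt{n\log n}).$$
For $\rho=0.99$, the spectral peak asymptotically costs $198$ states per unit. The corresponding notch costs less than one state per unit.

## V. Conclusion

Finite HMC reach every stable factorizable covariance series, including those that the linear Gaussian HMC of [1] miss at minimal dimension. Their size, however, is not governed by the Hankel rank. For poles and zeros in a fixed disc inside the unit circle, the number of states needed to match a spectrum within a fixed factor is twice its peak group delay, up to $O(\sqrt{n\log n})$. For exact realization, we have determined the worst case for given poles only within an asymptotic factor of ten. The sharp constant in that problem remains open.

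## Appendix

### A. Proof of Lemma 3

Let
$$U(z)=\frac{W(z)}{W(1/z)}=\prod_{i=1}^n\frac{(z-\lambda_i)(1-\mu_iz)}{(1-\lambda_iz)(z-\mu_i)}=\sum_{k\in\mathbb Z}U_kz^k .$$
The $U_k$ are real, and $|U|=1$ on the unit circle. Brackets such as $[\,\cdot\,]_{>\ell}$ keep only the indicated powers of $z$. Put $V=[U]_{>\ell}$ and $T=T(f)$.

*Step 1: the tail $V$ is small.* The function $U$ has at most $n$ poles outside the unit disc, counting multiplicity and the point at infinity. By Kronecker's theorem, the Hankel matrices $(U_{i+j+1})_{i,j\ge0}$ and $(U_{i+j+2})_{i,j\ge0}$ have rank at most $n$. Their operator norms are at most $\max_{|z|=1}|U|$. The sum of the moduli of the diagonal entries of a matrix is at most its trace norm, so
$$\sum_{k\ge1}|U_k|\le2n\max_{|z|=1}|U(z)|.$$
The same argument applies to $U(1/z)$. Hence $\|U\|_1\le4n+1\le5n$.

It also applies to $U(e^sz)$ for $0<s\le\varepsilon/2$. Using (4) at $s$ and at $-s$, we get $|U(e^sz)|\le e^{sT+As^2}$ on the circle. Therefore
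$$\|U\|_1\|V\|_1\le10n^2\,e^{-s(\ell-T)+As^2}.$$
Take $s=\frac\varepsilon2\min(1,\sqrt{\Lambda'/n})$. Then
$$As+\Lambda'/s\le(11\sqrt{n\Lambda'}+2\Lambda')/\varepsilon\le\ell-T,$$
and so $\|U\|_1\|V\|_1\le\eta$.

*Step 2: removing the tail.* On real summable series $e$ containing only powers greater than $\ell$, define
$$\mathcal Ge=\big[\,U\,[\bar Ue]_{\le0}\,\big]_{>\ell}.$$
Since $[\bar Ue]_{\le0}=[\bar Ve]_{\le0}$, the operator $\mathcal G$ has norm at most $\eta$. So $e-\mathcal Ge=V$ has a solution with $\|e\|_1\le\|V\|_1/(1-\eta)$.

Set $\psi=[\bar Ue]_{>0}$. Then $\psi(0)=0$ and $\|\psi\|_1\le\eta/(1-\eta)$. Moreover $U\psi=e-U[\bar Ue]_{\le0}$, so $[U\psi]_{>\ell}=V$. Thus $U(1-\psi)$ has no power above $\ell$. In the identity
$$W(z)(1-\psi)=W(1/z)\cdot U(1-\psi),$$
the left side has no negative power and the right side has no power above $\ell$. Both sides are therefore a polynomial of degree at most $\ell$. ∎

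### B. Proof of Theorem 3

*Step 1: splitting the spectrum.* Take (11) with $\eta=1/20$, so that $\|\psi\|_1\le1/19$. Let $\Phi=|1-\psi|^{-2}=\sum_k\Phi_kz^k$. Then $\|\Phi-1\|_1\le(19/18)^2-1<1/8$. Write
$$\Phi=\Phi^\circ+\tfrac12(1+R+\bar R),\qquad\Phi^\circ=\sum_{|k|\le\ell}\Phi_kz^k-\tfrac12,\qquad R=2\sum_{k>\ell}\Phi_kz^k.$$
We have $\Phi^\circ>0$ and $\|R\|_1<1/8$. So $|g|^2\Phi^\circ=|\hat g|^2$ for a real polynomial $\hat g$ of degree at most $2\ell$.

The series $(1-\psi)\Phi=1/(1-\bar\psi)$ has no positive power. Hence $\gamma=(1-\psi)R$ is a polynomial containing only the powers $\ell+1,\dots,2\ell$, and $\|\gamma\|_1<1/7$. Put $\chi=\psi-\gamma$, so that $\|\chi\|_1+\|\gamma\|_1<1$. Assume for now that $\gamma\ne0$.

*Step 2: the chain.* The output is a sequence of blocks, and a sign $S$ is passed from each block to the next. The blocks are drawn independently among four types.

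1. With probability $|\gamma_k|$, the block has length $k$. It emits $\alpha Sg_0,\dots,\alpha Sg_\ell$, followed by zeros, and multiplies $S$ by the sign of $\gamma_k$.
2. With probability $|\chi_k|$, the block emits $k$ zeros and multiplies $S$ by the sign of $\chi_k$.
3. With half of the remaining probability, the block draws an independent fair sign $\hat S$ and emits $\hat\alpha\hat S\hat g_0,\dots,\hat\alpha\hat S\hat g_{2\ell}$. It then replaces $S$ by another independent fair sign.
4. Otherwise, the block emits one zero and replaces $S$ by an independent fair sign.

While a waveform is being emitted, the state records which waveform it is, the position in it, and its sign. The length of a type 1 block is drawn only when its waveform ends. During a silence, the state records the remaining time, at most $2\ell$, and the next value of $S$. This is a Markov chain with at most
$$2(\ell+1)+2(2\ell+1)+4\ell=10\ell+4$$
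states. Keep those reachable from a type 4 block. Every state leads to such a block, and such blocks can repeat. The chain is therefore irreducible and aperiodic, and we run it in its stationary regime.

*Step 3: its spectrum.* Let $y_t=S$ if a type 1 block starts at time $t$, and $y_t=0$ otherwise. Define $\hat y_t$ in the same way from $\hat S$ and type 3 blocks. Then
$$x=\alpha\,g*y+\hat\alpha\,\hat g*\hat y .$$
Both $y$ and $\hat y$ are centered, by sign symmetry. Call their variances $\nu$ and $\hat\nu$. Since the signs $\hat S$ are independent of all other draws, $\hat y$ is white and uncorrelated with $y$.

For one block, the expectation of $z^{\text{length}}$ times the factor by which $S$ is multiplied equals $\gamma+\chi=\psi$. Given that the block has type 1, it equals $\gamma/\|\gamma\|_1$. A block has type 1 with probability $\|\gamma\|_1$. Summing over the number $j$ of intervening blocks,
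$$\sum_{k\ge1}\mathbb E[y_0y_k]\,z^k=\nu\,\frac{\gamma}{\|\gamma\|_1}\Big(\sum_{j\ge0}\psi^j\Big)\|\gamma\|_1=\nu R .$$
Choosing $\alpha^2=1/(2\nu)$ and $\hat\alpha^2=1/\hat\nu$, we obtain
$$\tilde f=\tfrac12|g|^2(1+R+\bar R)+|\hat g|^2=|g|^2\Phi=f.$$

If $\gamma=0$, then $R=0$ and $f$ is an MA($2\ell$) spectrum. In that case we use only types 3 and 4, with $|\hat g|^2=f$. ∎
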